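\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mb}{\overline{m}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\ee}{\mathrm{e}}

\title{Decoding Lower Bounds for the Hierarchical Splitting Design\\ for Random Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast an Erd\H{o}s--R\'enyi $k$-uniform hypergraph can be recovered from the non-adaptive hierarchical splitting tests of Pham and Ta. Here $k\ge2$ is fixed, and the expected number of hyperedges is $\mb=\Theta(n^{k\theta})$ for a fixed $\theta\in(0,1)$. The design has $\bigO(\mb\log n)$ tests, arranged in independent random repetitions. Its decoder takes time $\mb^{2-1/k}$ up to logarithmic factors, which is $\mb^{5/3}$ for $k=3$.

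We prove, without complexity assumptions, that this exponent is optimal for these tests in the following settings. If $\theta<1/k$ and the design is stored as plain tables, the optimal decoding time is $\Theta(\mb^{2-1/k}\log n)$. If $\theta\le1/k$, the exponent survives arbitrary polynomial-space preprocessing of each repetition. Preprocessing the repetitions in groups of $w=\bigO(\mb^{1-1/k})$ then saves a factor $w$ and no more, up to logarithmic factors. For every $\theta$, the same trade-off holds up to $n^{o(1)}$ factors for decoders with $n^{o(1)}$ words of working memory. Some restriction is necessary: for $\theta>2/(k+1)$, more memory gives a polynomially faster decoder. The lower bounds concern this design, not all designs.
\end{abstract}

\section{Introduction}

A hyperedge-detecting test takes a set of vertices and reports whether it contains a hyperedge of a hidden hypergraph. A non-adaptive scheme chooses all of its tests in advance and then decodes the outcomes. For a random hypergraph with $\mb$ expected hyperedges, $\Theta(\mb\log n)$ tests are necessary and sufficient~\cite{LFS,ART}, so attention has turned to the cost of decoding.

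Pham and Ta~\cite{PT} gave a scheme for $3$-uniform hypergraphs with $\bigO(\mb\log n)$ tests. Its decoding time is $\bigO(\mb^{5/3}\log n)$ for $\theta>2/3$, with an extra factor $\log^2\mb$ otherwise. They also outline an extension to every fixed $k$, with exponent $2-1/k$. The design consists of many \emph{repetitions}, each a random partition of the vertices into $\Theta(\mb^{1/k})$ tests. To check a candidate hyperedge, their decoder scans $\Theta(\mb^{1-1/k})$ repetitions for those in which the candidate lies inside one test.

It is natural to hope that a better algorithm, or a better data structure for each repetition, would avoid this scan. We show that it cannot be avoided when the hypergraph is sparse or the working memory is small. Three features of the problem make this harder to prove than a standard lower bound for search.

\begin{itemize}
\item A decoder need not check any particular candidate. It sees all the outcomes, which are correlated with the design, and it may combine weak evidence from many repetitions.
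\item One word of a preprocessed repetition may depend on every vertex. We cannot argue that the relevant entries go unread.
\item For $\theta>1/k$, the time $\mb^{2-1/k}$ is polynomially larger than the whole input. Counting the input words that must be read cannot give this bound.
\end{itemize}

\subsection{Related Work}

Li, Fresacher and Scarlett~\cite{LFS} introduced the non-adaptive learning of Erd\H{o}s--R\'enyi graphs, and Austhof, Reyzin and Tani~\cite{ART} extended it to hypergraphs. Their counting argument shows that $\Omega(\mb\log n)$ outcomes are needed. We know of no stronger lower bound on the decoding time of any design for these problems.

Non-adaptive splitting comes from group testing, where it is due to Price and Scarlett~\cite{PS} and Cheraghchi and Nakos~\cite{CN}. Ta and Scarlett~\cite{TS} adapted it to graphs. Their basic design is the case $k=2$ of the one studied here, and they decode it in time $\mb^{3/2}$ up to logarithmic factors. They reduce this to nearly linear time by preprocessing the whole design, and to $\bigO(\mb^{1+\delta}\log n)$ by changing the design. Ta~\cite{Ta} then reached $\bigO(\mb\log n)$ for graphs by correlating the repetitions through affine maps. For $\theta\le1/2$, our results show that a change of one of these two kinds was necessary.

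The exponent $1-1/k$ also governs $k$-party set disjointness under product distributions~\cite{BFS,DOR}. Those bounds do not apply here, since the outcomes are given to the decoder and our storage is divided by repetition rather than by vertex. We do borrow several methods. We treat memory reads as communication~\cite{MNSW}, and we use a direct-sum argument for conditional information in the style of~\cite{BJKS}. The time--space bound follows the framework of Borodin and Cook~\cite{BC}. It also uses Harris's inequality, which appears in converse bounds for group testing such as~\cite{Ald}.

\subsection{Technical overview and contributions}

Call a stored design \emph{$w$-local} if the repetitions are preprocessed, arbitrarily, in disjoint groups of at most $w$. Let $T$ be the decoding time. In the first and third items below, $w=\bigO(\mb^{1-1/k}/\log^2n)$ with the constant given in the theorems.

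\begin{itemize}
\item \textbf{Arbitrary memory.} For every $\theta$, we have $Tw=\Omega(\min\{\mb,n\}\,\mb^{1-1/k}/\log^6n)$ (Theorem~\ref{thm:local}). The key lemma says that a decoder which reads few words of a repetition cannot tell whether a random hyperedge lies in one of its tests. This holds even if the decoder knows the hypergraph.
\item \textbf{The exact order.} For plain tables and $\theta<1/k$, we have $T=\Omega(\mb^{2-1/k}\log n)$ (Theorem~\ref{thm:plain}).
\item \textbf{Small memory.} For every $\theta$ there is $\delta>0$ such that $S\le n^\delta$ words of working memory force $TSw=\Omega(\mb^{2-1/k}/\log^2n)$ (Theorem~\ref{thm:space}).
\item \textbf{Upper bounds.} A depth-first form of the decoder of~\cite{PT} uses $\bigO(1)$ words and expected time $\bigO(\mb^{2-1/k}\log n/w)$. With more memory, expected time $\bigO((n^2+\mb)\mb^{1-2/k}\log n)$ is possible (Theorem~\ref{thm:upper}). For $k=3$, this extends the subcubic range from $\theta<3/5$ to $\theta<3/4$.
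\end{itemize}

Table~\ref{tab} collects the results for $k=3$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Setting} & \textbf{Lower bound} & \textbf{Upper bound}\\ \hline
Earlier work \cite{ART,PT} & $\Omega(\mb\log n)$ & $\bigO(\mb^{5/3}\log^2\mb\log n)$\\ \hline
$\theta<1/3$, plain tables & $\Omega(\mb^{5/3}\log n)$ & $\bigO(\mb^{5/3}\log n)$\\ \hline
$\theta\le1/3$, $w$-local & $\Omega(\mb^{5/3}/(w\log^6n))$ & $\bigO(\mb^{5/3}\log n/w)$\\ \hline
All $\theta$, $w$-local, $\bigO(1)$ words & $\Omega(\mb^{5/3}/(w\log^2n))$ & $\bigO(\mb^{5/3}\log n/w)$\\ \hline
$\theta>1/3$, plain tables & $\Omega(n\mb^{2/3}/\log^6n)$ & $\bigO(\min\{\mb^{5/3},(n^2+\mb)\mb^{1/3}\}\log n)$\\ \hline
\end{tabular}
\caption{Decoding time for the $3$-uniform design of~\cite{PT}. Memory is unrestricted except in the fourth row.}
\label{tab}
\end{table}

\section{Problem Setup}

Fix $k\ge2$ and $\theta\in(0,1)$. Let $V=[n]$, where $n$ is a power of $k$, and put $N=\binom nk$. The hidden hypergraph $H=(V,E)$ contains each $k$-set independently with probability $q=\Theta(n^{-k(1-\theta)})$, so $\mb=qN=\Theta(n^{k\theta})$. A test is \emph{positive} if it contains a hyperedge. Logarithms are natural unless a base is shown. Implied constants may depend on all the fixed parameters.

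\subsection{Levels and Repetitions}

We recall the design of~\cite{PT}. Fix constants $C_1,C_2,C'>0$ and set
\[
B=\lceil C_1\mb^{1/k}\rceil,\qquad R=\lceil C_2\mb^{1-1/k}\rceil,\qquad \beta=B^{1-k}=\Theta(1/R).
\]
For $\lceil\log_k\mb^{1/k}\rceil\le\ell\le\log_kn$, \emph{level} $\ell$ divides $V$ into $g=k^\ell$ equal intervals, called \emph{$\ell$-blocks}. Thus $g=\Omega(B)$ at every level, and the blocks of the \emph{final} level are single vertices.

A \emph{repetition} $r$ at level $\ell$ has a uniformly random \emph{table} $h_r:[g]\to[B]$, which gives each block a color. Its $B$ tests are the color classes. The final level has $\lceil C'\log n\rceil R$ repetitions, and every other level has $R$. All tables are independent.

A set is \emph{monochromatic} in $r$ if one test of $r$ contains it. This has probability $\beta$ for a $k$-set that meets $k$ different blocks.

\subsection{Mathematical and Computational Assumptions}

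We use the word-RAM model with words of $\Theta(\log n)$ bits. Since the design is random, it is part of the decoder's input.

\begin{definition}
A \emph{$w$-local representation} partitions the repetitions, in advance, into groups of at most $w$. Each group is stored in a read-only array of $n^{\bigO(1)}$ words, whose contents are an arbitrary function of the tables in that group. The \emph{plain} representation stores each table as the array of its entries.
\end{definition}

Preprocessing is free. Already $w=1$ allows membership lists for the tests, and any polynomial-size index built for a single repetition.

In one step, a decoder reads a word of an array, reads one outcome, operates on its working memory, or appends a $k$-set to a write-only output. It \emph{succeeds} if the set of $k$-sets written is $E$. Our lower bounds assume at most $T$ steps and success probability at least $1/2$ over $H$ and the design. By Markov's inequality, they also bound the expected time of decoders with vanishing error. By averaging, we may fix any random coins.

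We sometimes generate $E$ as the set of values of independent uniform $k$-sets $e_1,\dots,e_M$, where $M$ is Poisson with mean $-N\log(1-q)$. This gives the same distribution. A decoder as above succeeds with probability at least $0.4$ conditionally on some value $M\in[\mb/2,2\mb]$. We call this the \emph{indexed model}. Permuting the indices does not change the decoder's input.

\subsection{Typical Hypergraphs}

Only the upper bounds need the following condition. For a set $A$ of blocks of one level and a $k$-set $f$, let $o_A(f)$ be the number of blocks of that level outside $A$ that meet $f$.

\begin{definition}
The hypergraph $H$ is \emph{typical} if $\sum_{f\in E:\,o_A(f)\ge1}B^{-o_A(f)}\le1/2$ for every level and every set $A$ of at most $k$ blocks.
\end{definition}

\begin{lemma}\label{lem:typical}
If $C_1\ge2.4(k+1)^k$, then $H$ is typical with probability $1-\exp(-\Omega(B))$.
\end{lemma}

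The proof is in Appendix~\ref{app:typical}.

\section{The Decoding Complexity of Hierarchical Splitting}

\subsection{Decoding Procedure}

A \emph{node} is a multiset of $k$ blocks of one level. Replacing each block by its parent gives the parent node, so a node has at most $k^k$ children. A node is \emph{defective} if the union of its blocks contains a hyperedge. It is \emph{refuted} if a negative test of its level contains all of its blocks.

The decoder searches this forest depth first, starting from every node of the first level. It does not descend below refuted nodes. It outputs each unrefuted final node that has $k$ distinct vertices. The parent and the next sibling of a node can be computed in constant time, so the search needs $\bigO(1)$ words.

\begin{theorem}\label{thm:upper}
Let $C_1\ge2.4(k+1)^k$, $C_2\ge C_1^k$ and $C'\ge1$. For $k=3$ this includes the constants of~\cite{PT}. Each of the following is achievable with error probability $o(1)$.
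\begin{enumerate}
\item[(a)] For $1\le w\le R$: expected time $\bigO(\mb^{2-1/k}\log n/w)$ with $\bigO(1)$ words and a $w$-local representation, which is the plain one when $w=1$.
\item[(b)] Expected time $\bigO((n^2+\mb)\mb^{1-2/k}\log n)$ with the plain representation and unrestricted memory.
\end{enumerate}
\end{theorem}

\begin{proof}
The ancestors of a hyperedge are defective, so they are never refuted. Suppose that $H$ is typical, and take a non-defective node. In each repetition its blocks share a test with probability at least $\beta$. By a union bound, that test is then negative with probability at least $1/2$. The node therefore survives $R$ repetitions with probability at most $\ee^{-R\beta/2}\le\ee^{-C_1/3}\le1/(2k^k)$. It survives the final level with probability at most $n^{-C_1/3}=o(n^{-k})$. This proves correctness. Atypical hypergraphs contribute $o(1)$ to the expected time, since the worst-case time is polynomial.

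Let $v_{\ell,j}$ be the expected number of visited level-$\ell$ nodes with at most $j$ distinct blocks, counted on the event that $H$ is typical. It is $\bigO(B^j)$ at the first level. The parent of such a node also has at most $j$ distinct blocks. The expected number of defective nodes of this kind is $\bigO(g^j)\,\mb(k/g)^k=\bigO(B^j)$. Hence $v_{\ell+1,j}\le\bigO(B^j)+v_{\ell,j}/2$, and $v_{\ell,j}=\bigO(B^j)$ at every level. The nodes visited at a level are independent of the tables of that level.

(a) With plain tables, each of the $\bigO(\mb)$ nodes per level scans the repetitions of its level. For larger $w$, form groups within each level. For each group and each node, store the list of tests in the group that contain the node. A node with $j$ distinct blocks then costs $\bigO(R/w+RB^{1-j})$ per $R$ repetitions in expectation. Summing over nodes gives $\bigO(\mb R/w+\mb)$ per $R$ repetitions, and there are $\bigO(R\log n)$ repetitions in all.

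(b) First list, for every pair of distinct blocks of a level, the repetitions in which they share a test. This takes expected time $\bigO(n^2/B)$ per repetition and $\bigO(n^2)$ per level for initialization. A node with at least two distinct blocks scans the list of one pair, of expected length $R/B$ per $R$ repetitions. The $\bigO(B)$ remaining nodes per level scan all repetitions. Since $R/B=\Theta(\mb^{1-2/k})$, the bound follows.
\end{proof}

\subsection{Lower Bounds with Arbitrary Memory}

From now on, $C_1,C_2,C'$ are any positive constants. In this subsection we count only the reads of the stored design. All outcomes and all computation are free.

\begin{theorem}\label{thm:local}
For every $\theta\in(0,1)$ and every $w$-local representation with $w\le R/\log^2n$, a decoder with success probability at least $1/2$ needs
\[
T=\Omega\left(\frac{\min\{\mb,n\}\,\mb^{1-1/k}}{w\log^6n}\right).
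\]
\end{theorem}

We work in the indexed model and put $D=\lfloor\min\{\mb,n\}/\log^6n\rfloor$. Fix a final-level repetition $r$. Write $h$ for its table and $h_{-r}$ for all the other tables. Let $X_j$ be the color of $e_j$ under $h$, with $X_j=\bot$ if $e_j$ is not monochromatic.

Let $y^+$ be the true outcome vector of $r$, and let $y^-$ be the one computed with $e_1$ left out. Run the decoder with $y^\pm$ for repetition $r$ and with the true outcomes elsewhere. The \emph{transcript} $\tau^\pm$ lists the addresses and answers of its first $D$ reads in the group of $r$, or all of them if there are fewer. Define the \emph{views}
\[
U^\pm=(e_1,\dots,e_M,\;h_{-r},\;y^\pm,\;\tau^\pm).
\]

\begin{lemma}\label{lem:one}
Both $\Law(U^+\mid X_1\ne\bot)$ and $\Law(U^-\mid X_1\ne\bot)$ are within $\bigO(\log^{-5/4}n)$ of $\Law(U^+)$ in total variation.
\end{lemma}

The proof is in Appendix~\ref{app:one}.

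\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\Rc$ be the set of final-level repetitions, so $|\Rc|\beta=\bigO(\log n)$. The \emph{record} of a run consists of $e_1,\dots,e_M$, the non-final tables, all outcomes, and all reads with their answers. For $I\subseteq\Rc$, let $P_I$ be the law of the record when $e_1$ is left out of the outcomes of the repetitions in $I$. Let $\Delta(I)$ be the total variation distance between $P_\emptyset$ and $P_I$.

\medskip\noindent\textbf{Step 1: $\Delta(\Rc)\ge0.1$.}
Consider the event that $e_1$ is output, and no other output $k$-set has the same parent blocks as $e_1$. Another hyperedge has the same parent blocks with probability $\bigO(M/N)=o(1)$. So the event has $P_\emptyset$-probability at least $0.4-o(1)$.

Under $P_\Rc$, the decoder's input depends on $e_1$ only through its parent blocks. These are distinct with probability $1-o(1)$, and then $e_1$ is uniform among $k^k$ sets. So the event has $P_\Rc$-probability at most $1/4+o(1)$.

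\medskip\noindent\textbf{Step 2: $\Delta(\Rc)\le\sum_{r\in\Rc}\Delta(\{r\})+o(1)$.}
Let $G$ range over the intersections of the groups with $\Rc$. Condition on $e_1,\dots,e_M$ and the non-final tables. The tables and outcomes of different $G$ are then independent. A given record occurs exactly when the data of each $G$ lie in a set determined by that record. Hence $P_\Rc/P_\emptyset=\prod_GP_G/P_\emptyset$ on the support of $P_\emptyset$.

We have $\Delta(I)=\EE_{P_\emptyset}(1-P_I/P_\emptyset)_+$. Also $(1-\prod z_i)_+\le\sum(1-z_i)_+$ for all $z_i\ge0$. Therefore $\Delta(\Rc)\le\sum_G\Delta(G)$.

Now couple all the runs by using the same hyperedges and tables. Fix an event, and let $\chi_I$ be its indicator in the run for $I$. Let $\nu$ count the repetitions of $G$ in which $e_1$ is monochromatic. The difference
\[
(\chi_G-\chi_\emptyset)-\sum_{r\in G}(\chi_{\{r\}}-\chi_\emptyset)
\]
vanishes if $\nu\le1$, and it is always at most $\nu+1$ in absolute value. Thus $\Delta(G)\le\sum_{r\in G}\Delta(\{r\})+\bigO((|G|\beta)^2)$. The error terms add up to $\bigO(w\beta\log n)=o(1)$.

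\medskip\noindent\textbf{Step 3: one repetition.}
Let $p_r$ be the probability that the true run makes at least $D$ reads in the group of $r$. Then $\sum_rp_r\le wT/D$. The runs for $\emptyset$ and $\{r\}$ coincide unless $X_1\ne\bot$, which has probability $\beta$. A view whose transcript has fewer than $D$ entries determines the record. Lemma~\ref{lem:one} therefore gives
\[
\Delta(\{r\})\le\beta\bigl(p_r+\bigO(\log^{-5/4}n)\bigr).
\]

Combining the three steps, $0.1\le\beta wT/D+o(1)$. So $T=\Omega(DR/w)$.
\end{proof}

For plain tables we can also determine the logarithmic factor.

\begin{theorem}\label{thm:plain}
If $\theta<1/k$ and the representation is plain, a decoder with success probability at least $1/2$ needs $T=\Omega(\mb^{2-1/k}\log n)$.
\end{theorem}

\begin{proof}
Use the indexed model, and choose a level $\ell_0$ with $g_0=\Theta(\sqrt{\mb n})$ blocks. Call $e_j$ \emph{isolated} if it meets $k$ different $\ell_0$-blocks, none of which meets another $e_i$. This fails with probability $\bigO(\mb/g_0)=o(1)$.

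Fix the $\ell_0$-blocks met by each $e_j$, the non-isolated hyperedges, and the tables up to level $\ell_0$. Fix also all finer table entries outside the $\ell_0$-blocks of the isolated hyperedges. By averaging, we can do this so that there are $M'\ge\mb/4$ isolated hyperedges and the success probability is at least $1/3$. The list $L$ of isolated hyperedges remains uniform over $(n/g_0)^{kM'}=\exp(\Omega(\mb\log n))$ values.

For a repetition $r$ finer than $\ell_0$, let $n_{r,b}$ count the isolated hyperedges in its test $b$. These counts determine all outcomes that are not yet fixed. Their law is multinomial and does not depend on $L$.

In the \emph{null} experiment, draw the counts from this law independently of $L$ and the tables. The decoder then succeeds with probability $\exp(-\Omega(\mb\log n))$. So any list of data that determines success has relative entropy $\Omega(\mb\log n)$ between the true and null experiments.

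Our list starts with $L$ and the counts, which have the same joint law in both experiments. It continues with the entries read, together with some extra entries:
\begin{itemize}
\item When the decoder first reads in $r$ the color of a vertex of an isolated hyperedge, we \emph{open} that hyperedge in $r$ by listing all $k$ of its colors.
\item Once $\lfloor M'/2\rfloor$ hyperedges are open in $r$, we open all the others in $r$ at once.
\end{itemize}
All other unfixed entries are uniform and independent in both experiments, so they contribute nothing to the chain rule. Put $W_r=B+\sum_bn_{r,b}\log(\ee\, n_{r,b})$, with $0\log0=0$.

Consider a single opening. By exchangeability, the hyperedge lies in test $b$ with true conditional probability $p_b\le2n_{r,b}/M'$. The null probability is $B^{-k}$. Given which test contains it, if any, its colors have the same law in both experiments. The contribution is at most
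\[
\sum_bp_b\log(p_bB^k)+\log\frac1{1-\beta}=\bigO(W_r/\mb).
\]

When the remaining $M''\ge M'/2$ hyperedges are opened at once, the true law is the null law conditioned on the remaining counts $n'_b\le n_{r,b}$. These counts have null probability at least $(1-\beta)^{M''}\prod_b(M''B^{-k}/\ee)^{n'_b}/n'_b!$. The contribution is therefore $\bigO(W_r)$, and this happens $\bigO(T/\mb)$ times.

The relative entropy is thus $\bigO(T\,\EE[\max_rW_r]/\mb)$. With $\mu=M'B^{-k}=\Theta(1)$, the multinomial formula gives
\[
\EE\,\ee^{W_r/2}\le\ee^{B/2}\Bigl(\sum_{j\ge0}\frac{\mu^j(\ee j)^{j/2}}{j!}\Bigr)^{B}=\ee^{\bigO(B)}.
\]
There are polynomially many repetitions, so $\EE\max_rW_r=\bigO(B)$. We conclude that $TB/\mb=\Omega(\mb\log n)$.
\end{proof}

\subsection{A Time--Space Trade-off at Every Density}

Here reading an outcome costs a step, as in~\cite{PT}.

\begin{theorem}\label{thm:space}
For every $\theta\in(0,1)$ there is $\delta=\delta(k,\theta)>0$ with the following property. Suppose a decoder uses a $w$-local representation with $w\le R/\log^2n$, has $1\le S\le n^\delta$ words of working memory, and succeeds with probability at least $1/2$. Then
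\[
T\,S\,w=\Omega\bigl(\mb^{2-1/k}/\log^2n\bigr).
\]
\end{theorem}

Put $\alpha=(1-\theta)/3$ and $t=\lfloor R/\log^2n\rfloor$. Now let $\ell_0$ be a level with blocks of size $\Theta(n^{2\alpha})$. It has $g_0=\Theta(Bn^\alpha)$ blocks. A $k$-set is \emph{spread} if it meets $k$ different $\ell_0$-blocks.

A \emph{chain} is a sequence of pairs $(f_i,v_i)$ such that $f_i$ is spread, $v_i\in f_i$, and the $\ell_0$-block of $v_i$ meets no earlier $f_j$. The chain \emph{lies in $H$} if every $f_i$ is a hyperedge.

\begin{lemma}\label{lem:segment}
There is $c=c(k,\theta)>0$ such that the following holds for all large $n$ and all $a\ge1$. Sample $t$ repetitions at each level. Any rule that sees their tables and outcomes names a chain of length $2a$ lying in $H$ with probability at most $3n^{-\alpha a/2}+\exp(-n^c)$.
\end{lemma}

The proof is in Appendix~\ref{app:segment}.

\begin{proof}[Proof of Theorem~\ref{thm:space}]
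We may assume $T\le\mb^2$. Take $\delta<\min\{c,\alpha/2,\theta\}$, and let $a=CS$ for a large integer constant $C$.

Cut the computation into segments of $\lfloor t/w\rfloor$ steps. A segment started from a fixed memory state examines at most $t$ repetitions. Given $H$, the repetitions of a level are independent and identically distributed. So the segment can be simulated from $t$ samples per level, however it chooses what to examine.

Build a chain greedily from the output of the segment. Append each spread $k$-set that meets a new $\ell_0$-block, and stop at length $2a$. There are $n^{\bigO(S)}$ choices of segment and starting state. By Lemma~\ref{lem:segment} and a union bound, with probability $1-o(1)$ none of them yields a chain of length $2a$ in $H$. In a successful run, the spread outputs of each segment then lie in a union of $2ka$ blocks of level $\ell_0$.

Such a union contains at most $\mb(2ka/g_0)^k=\bigO(n^{-\alpha})$ hyperedges in expectation, because $a\le n^{\alpha/2}$. With $K=\lceil6k/\alpha\rceil$, it contains $Ka$ or more with probability at most $n^{-3ka}$. There are at most $n^{2ka}$ unions. So with probability $1-o(1)$, each of them contains fewer than $Ka$ hyperedges.

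Finally, $H$ has at least $\mb/2$ spread hyperedges with probability $1-o(1)$. Some successful run therefore has at least $\mb/(2Ka)$ segments. This gives $T=\Omega(\mb t/(Sw))$.
\end{proof}

\section{Discussion}

\subsection{What a Faster Scheme Must Change}

Let $\theta\le1/k$. Theorems~\ref{thm:upper} and~\ref{thm:local} show that the best decoding time with a $w$-local representation is $\mb^{2-1/k}/w$, up to logarithmic factors, for all $1\le w\le R$. For $w>R/\log^2n$, the lower bound is just the size of the output.

Nearly linear decoding of these tests therefore needs an index that mixes $R/\mathrm{polylog}\,n$ repetitions. The alternative is to change the design. For $k=2$ and $\theta\le1/2$, this gives a polynomial separation between independent repetitions~\cite{TS} and affine ones~\cite{Ta}, although both use $\Theta(\mb\log n)$ tests.

\subsection{Denser Hypergraphs with Large Memory}

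For $\theta>1/k$, the plain tables have $\bigO(n\mb^{1-1/k}\log n)$ entries. Theorem~\ref{thm:local} thus determines the number of reads up to logarithmic factors, but it does not determine the time when memory is unrestricted.

For $\theta>2/(k+1)$, Theorem~\ref{thm:upper}(b) beats $\mb^{2-1/k}$ by a polynomial factor. In that range Theorem~\ref{thm:space} shows that any such speed-up with plain tables needs polynomial memory. For $1/k<\theta\le2/(k+1)$, we do not know whether large memory helps.

\section{Conclusion}

For the hierarchical splitting design with locally stored repetitions, the decoding exponent $2-1/k$ is optimal when $\theta\le1/k$. It is optimal for every $\theta$ when the working memory is $n^{o(1)}$. In the setting of Pham and Ta with $\theta<1/3$ and plain tables, the optimal time is $\Theta(\mb^{5/3}\log n)$.

It remains open to find the optimal time for $\theta>1/k$ with large memory. Our proofs also leave open whether a small index that mixes all the repetitions can help.

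\begin{thebibliography}{99}
\bibitem{Ald} M.~Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{ART} B.~Austhof, L.~Reyzin and E.~Tani. Non-adaptive learning of random hypergraphs with queries. \emph{ISIT}, 2025. arXiv:2501.12771.
\bibitem{BFS} L.~Babai, P.~Frankl and J.~Simon. Complexity classes in communication complexity theory. \emph{FOCS}, 1986.
\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{BC} A.~Borodin and S.~Cook. A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM J. Comput.}, 1982.
\bibitem{CN} M.~Cheraghchi and V.~Nakos. Combinatorial group testing and sparse recovery schemes with near-optimal decoding time. \emph{FOCS}, 2020.
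\bibitem{DOR} N.~Dershowitz, R.~Oshman and T.~Roth. The communication complexity of multiparty set disjointness under product distributions. \emph{STOC}, 2021.
\bibitem{JLR} S.~Janson, T.~{\L}uczak and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.
\bibitem{LFS} Z.~Li, M.~Fresacher and J.~Scarlett. Learning Erd\H{o}s--R\'enyi random graphs via edge detecting queries. \emph{NeurIPS}, 2019.
\bibitem{MNSW} P.~B. Miltersen, N.~Nisan, S.~Safra and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 1998.
\bibitem{PT} H.~Pham and H.~Ta. A fast hierarchical splitting approach for non-adaptive learning of random hypergraphs. arXiv:2605.09970, 2026.
\bibitem{PS} E.~Price and J.~Scarlett. A fast binary splitting approach to non-adaptive group testing. \emph{RANDOM}, 2020.
\bibitem{Ta} H.~Ta. Non-adaptive learning of sparse Erd\H{o}s--R\'enyi graphs via affine splitting. arXiv:2609.33704, 2026.
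\bibitem{TS} H.~Ta and J.~Scarlett. A fast binary splitting approach for non-adaptive learning of Erd\H{o}s--R\'enyi graphs. arXiv:2511.17240, 2025.
\end{thebibliography}

\appendix

\section{Probabilistic inequalities}

We use the following standard facts. For all but the last, see~\cite[Chapter~2]{JLR}.

\paragraph{Chernoff.} Let $X$ be a sum of independent variables in $[0,\kappa]$ with $\EE X\le\mu$. Then $\PP(X\ge(1+\eta)\mu)\le\exp(-\eta^2\mu/((2+\eta)\kappa))$.

\paragraph{Bounded differences.} Suppose a function of $n$ independent variables changes by at most $\kappa$ when one variable changes. Then it deviates from its mean by $\eta$ or more with probability at most $2\exp(-\eta^2/(2n\kappa^2))$.

\paragraph{Harris.} Increasing events are positively correlated under a product measure.

\paragraph{Janson.} Let a random set $\Gamma$ contain elements independently, and let $X$ count the members of a fixed family that are subsets of $\Gamma$. Then $\PP(X\le\EE X/2)\le\exp(-(\EE X)^2/(8\Sigma))$. Here $\Sigma$ is the sum of $\PP(A\cup A'\subseteq\Gamma)$ over ordered pairs of intersecting members, including $A=A'$.

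\paragraph{Pinsker.} If $x$ is a fair bit, then $\Law(\tau\mid x=0)$ and $\Law(\tau\mid x=1)$ are within $\sqrt{2I(x;\tau)}$ in total variation.

\section{Proof of Lemma~\ref{lem:typical} (Typical Hypergraphs)}\label{app:typical}

Fix a level and a set $A$. At most $(g^j/j!)\,N((k+j)/g)^k$ of the $k$-sets have $o_A(f)=j$. We have $g\ge\mb^{1/k}$ and $(k+j)^k\le\ee^{j-1}(k+1)^k$. So the sum in the definition has mean at most
\[
\sum_{j=1}^k\frac{(k+j)^k}{j!\,C_1^j}\le\frac1{2.4}\sum_{j\ge1}\frac{(\ee/21.6)^{j-1}}{j!}<0.45 .
\]
Its terms are independent and lie in $[0,1/B]$. By the Chernoff bound, it exceeds $1/2$ with probability $\exp(-\Omega(B))$. There are polynomially many choices of level and of $A$. \qed

\section{Proof of Lemma~\ref{lem:one} (One Repetition)}\label{app:one}

Let $\varepsilon=C\log^{-5/2}n$ for a large constant $C$. Call a probability \emph{negligible} if it is $n^{-\omega(1)}$. Call $h$ \emph{balanced} if each color is used at most $2n/B$ times. This fails with negligible probability. Under a balanced $h$, a uniform $k$-set has a given color with probability at most $(2/B)^k$.

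Let $b$ be a uniform color, independent of everything else. For a function $F:\binom Vk\times[B]\to[0,1]$, let $\overline F$ be its average, and put
\[
\widehat F(h)=\frac{B^{k-1}}N\sum_{e\text{ monochromatic}}F(e,h(e)),
\]
where $h(e)$ is the color of $e$. Since $\PP(X_1=b)=B^{-k}$, we have
\begin{equation}\label{eq:hat}
\EE[F(e_1,b)\mid X_1=b]=\EE\,\widehat F(h).
\end{equation}
This holds even for a random $F$, provided that $(F,h)$ is independent of $(e_1,b)$.

\begin{lemma}\label{lem:sample}
For every fixed $F$, we have $\PP(h\text{ is balanced and }|\widehat F(h)-\overline F|>\varepsilon)\le2\exp(-\Omega(\varepsilon^2n))$.
\end{lemma}

\begin{proof}
The mean of $\widehat F$ is $\overline F$. Under a balanced table, each vertex lies in at most $(2n/B)^{k-1}$ monochromatic $k$-sets. So on balanced tables, $\widehat F$ is $\bigO(1/n)$-Lipschitz in Hamming distance. Extend it from these tables to all tables with the same Lipschitz constant. The extension is $\bigO(1)$ and $\widehat F\le B^{k-1}$, so the mean changes negligibly. Now apply the bounded differences inequality to the extension.
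\end{proof}

\begin{lemma}\label{lem:minus}
Let $Z=(U^-,X_2,\dots,X_M,b)$. Then $\Law(Z)$ and $\Law(Z\mid X_1=b)$ are within $\bigO(\varepsilon)$ in total variation.
\end{lemma}

\begin{proof}
Generate each $e_j$ by drawing two independent uniform $k$-sets and choosing one with a fair bit $x_j$. Call $j$ \emph{free} if neither set is monochromatic under $h$. Define:
\begin{itemize}
\item $\Lambda$, which consists of $h_{-r}$ and the pairs with $j\ge2$;
\item $\xi$, the list of non-free indices $j\ge2$, each with its bit $x_j$ and the colors (or $\bot$) of its two sets;
\item $x$, the bits of the free indices $j\ge2$.
\end{itemize}
Then $\Lambda$ is independent of $h$, and $\xi$ determines $X_2,\dots,X_M$ and $y^-$. Given $(\Lambda,h,\xi)$, the variables $x$, $e_1$ and $b$ are independent and uniform. Except with negligible probability, $\xi$ has $\bigO(B)$ entries.

\medskip\noindent\textbf{Separating the table from the hyperedges.}
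Fix $\Lambda$, $\xi$ and a possible transcript $\pi$. Run the decoder with $e_1=e$ and outcome vector $y^-$, answering its reads in the group of $r$ according to $\pi$. Let $A_\pi(e)$ be the set of $x$ for which the resulting transcript is $\pi$. This set is defined without reference to $h$. The actual transcript $\tau^-$ equals $\pi$ exactly when $x\in A_\pi(e_1)$ and the answers in $\pi$ agree with the stored array. Given $\Lambda$, the second condition depends only on $h$. We write it as $\pi\sim h$.

Let $a_\pi(e)$ be the density of $A_\pi(e)$, and let $\bar a_\pi$ be its average over $e$. For the actual $(\Lambda,h,\xi)$, both $(a_\pi(e))_{\pi\sim h}$ and $(\bar a_\pi)_{\pi\sim h}$ are probability vectors. Their total variation distance is
\[
d(e)=\sum_{\pi\sim h}\bar a_\pi\,\varphi_\pi(e),\qquad\text{where }\varphi_\pi(e)=\bigl(1-a_\pi(e)/\bar a_\pi\bigr)_+ .
\]
Here $\varphi_\pi=0$ if $\bar a_\pi=0$. We regard $d$ and $\varphi_\pi$ as functions of $(e,b)$.

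\medskip\noindent\textbf{The transcript says little about $e_1$.}
By convexity, $\EE\,\overline d$ is at most the expected distance between the conditional laws of $\tau^-$ for two independent values of $e_1$. Take these two values to be the pair with index $1$. This index is free with probability at least $1-2\beta$, and in that case $\tau^-=\tau^+$.

Condition on all tables, all $M$ pairs, and the bits of the non-free indices. The free bits are independent, and $\tau^+$ takes $\exp(\bigO(D\log n))$ values. Hence $\sum_{j\text{ free}}I(x_j;\tau^+)=\bigO(D\log n)$. The true run is symmetric in the indices, so index $1$ contributes $\bigO(D\log n/M)$ in expectation. Pinsker's and Jensen's inequalities give
\[
\EE\,\overline d\le2\beta+\bigO\bigl(\sqrt{D\log n/M}\bigr)=\bigO(\varepsilon).
\]

\medskip\noindent\textbf{Passing to monochromatic sets.}
Let $\psi$ be any function of $Z$ with values in $[0,1]$. The tuple $(\Lambda,\xi,x,e_1,b,\tau^-)$ determines $Z$. Let $\psi_\pi(e,b)$ be the average of $\psi$ over $x\in A_\pi(e)$ when $\tau^-=\pi$, and let it be $0$ if $A_\pi(e)$ is empty. Put $\Psi=\sum_{\pi\sim h}\bar a_\pi\psi_\pi$. Then
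\begin{equation}\label{eq:psi}
\bigl|\EE[\psi\mid\Lambda,h,\xi,e_1,b]-\Psi(e_1,b)\bigr|\le d(e_1).
\end{equation}

Given $\Lambda$, consider all the functions $\varphi_\pi$ and $\psi_\pi$, over all $\pi$ and all $\xi$ with $\bigO(B)$ entries. This family does not depend on $h$. Since $B\le D$, it has $\exp(\bigO(D\log n))$ members. Also $\varepsilon^2n\ge C^2D\log n$. By Lemma~\ref{lem:sample}, except with negligible probability, $|\widehat F(h)-\overline F|\le\varepsilon$ for every member $F$. The same bound then holds for the convex combinations $d$ and $\Psi$.

On the exceptional event we use $\widehat F\le B^{k-1}$. From \eqref{eq:hat} and \eqref{eq:psi} we obtain
\[
\bigl|\EE[\psi\mid X_1=b]-\EE\psi\bigr|\le\EE\,\widehat d(h)+\EE\,\overline d+\EE\,|\widehat\Psi(h)-\overline\Psi|=\bigO(\varepsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Write $\approx$ for total variation distance $\bigO(\sqrt\varepsilon)$, and let $\mathcal A_j=\{X_j=b\}$. Conditioning on $\mathcal A_1$ affects $U^\pm$ in the same way as conditioning on $X_1\ne\bot$. We have $U^+=U^-$ with probability at least $1-\beta$. So Lemma~\ref{lem:minus} proves the claim for $U^-$.

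For $U^+$, we pass through a test that contains two hyperedges. Let $J$ be uniform in $\{2,\dots,M\}$ and independent of the rest. Let $n_b=|\{j\ge2:X_j=b\}|$, which is a function of $Z$. Conditioning on $\mathcal A_J$ reweights the law of $Z$ in proportion to $n_b$, and it makes $J$ uniform among these $n_b$ indices. The same is true under the conditioning on $\mathcal A_1$.

We have $\EE n_b=\Theta(1)$. Given a balanced $h$, the count $n_b$ is binomial with mean $\bigO(1)$. So its second moment is $\bigO(1)$, with or without the conditioning on $\mathcal A_1$. Lemma~\ref{lem:minus} and the Cauchy--Schwarz inequality give
\[
\Law(Z,J\mid\mathcal A_J)\approx\Law(Z,J\mid\mathcal A_1\cap\mathcal A_J).
\]
On $\mathcal A_1\cap\mathcal A_J$ we have $U^-=U^+$, because $e_J$ already makes test $b$ positive. Given $\mathcal A_J$, the table is still balanced except with negligible probability, so $U^-=U^+$ with probability $1-\bigO(\beta)$. Hence
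\[
\Law(U^+,J\mid\mathcal A_J)\approx\Law(U^+,J\mid\mathcal A_1\cap\mathcal A_J).
\]

Now exchange $e_1$ and $e_J$. This preserves the probability measure and the true run. It swaps $\mathcal A_1$ with $\mathcal A_J$, and it acts bijectively on $(U^+,J)$. So the last display also holds with $\mathcal A_1$ on the left. It follows that $\Law(U^+\mid\mathcal A_1)\approx\Law(U^+\mid\mathcal A_J)$.

The latter law is obtained by reweighting with $\nu=|\{j\ge2:X_j\ne\bot\}|$, whose mean is $\Theta(B)$. Two $k$-sets that share at most one vertex are monochromatic independently. Two uniform $k$-sets share $i\ge2$ vertices with probability $\bigO(n^{-i})$, and are then both monochromatic with probability $\beta^2B^{i-1}$. Thus $\mathrm{Var}\,\nu=\bigO(B+B^3/n^2)=\bigO(B)$. The reweighting changes the law by $\bigO(B^{-1/2})$, so $\Law(U^+\mid\mathcal A_1)\approx\Law(U^+)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:segment} (Few Repetitions)}\label{app:segment}

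All tests and repetitions in this appendix are the sampled ones. Let $t'$ be the number of these repetitions, and put $\rho=2t'\beta=\Theta(1/\log n)$. Call a level, repetition or test \emph{fine} if its level exceeds $\ell_0$. We show that the hyperedges in a chain can usually be replaced by many others without changing any outcome.

\subsection*{Properties of the tables}

The following hold with probability $1-\exp(-n^{\Omega(1)})$.
\begin{enumerate}
\item[(P1)] Every fine test contains $\Omega(1/q)$ \emph{private} $k$-sets, meaning $k$-sets that lie in no other test.
\item[(P2)] Every $(k-1)$-set that meets $k-1$ different $\ell_0$-blocks is monochromatic in at most $\rho B$ fine repetitions.
\end{enumerate}
In (P2) the mean is at most $t'B^{2-k}=\rho B/2$, so the Chernoff bound applies.

For (P1), note that a uniform $k$-set meets exactly $j$ blocks of a level with probability $\bigO(g^{j-k})$. So the fraction of $k$-sets that are monochromatic in one repetition has mean $\bigO(\beta)$. This fraction is at most the largest fraction of vertices in one test. The latter is at most $B^{-1/2}$, except with probability $\exp(-\Omega(\sqrt B))$. Truncate at $B^{-1/2}$ and apply the Chernoff bound. Any fixed collection of the repetitions then covers at most half of all $k$-sets, except with probability $\exp(-\Omega(\sqrt B))$.

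Fix a fine test $\Gamma$ at a level with $g$ blocks. Condition on the other repetitions, and assume that they cover at most half of the $k$-sets. Call a set of $k$ distinct blocks \emph{useful} if at least a quarter of its transversals are uncovered. At least a quarter of all such sets are useful.

The test $\Gamma$ contains each block independently with probability $1/B$. Apply Janson's inequality with mean $\Theta((g/B)^k)$ and $\Sigma=\bigO((g/B)^{2k-1})$. It shows that $\Gamma$ contains $\Omega((g/B)^k)$ useful sets, except with probability $\exp(-\Omega(g/B))$, where $g/B=\Omega(n^\alpha)$. These give $\Omega((n/B)^k)=\Omega(1/q)$ private $k$-sets. A union bound over $\Gamma$ proves (P1).

\subsection*{Few hyperedges are trapped}

Let $\ell_1$ be a level whose blocks have size $u=\Theta(n^\alpha)$, so $\ell_1-\ell_0=\Theta(\log n)$. Let $f$ be spread and $v\in f$. Consider the sets $f'=(f\setminus\{v\})\cup\{v'\}$ with $v'$ in the $\ell_0$-block of $v$. Let $\Alt(f,v)$ consist of those $f'$ for which every test containing $f'$ also contains $f$. A test that is not fine contains $f'$ if and only if it contains $f$. Call $(f,v)$ \emph{trapped} if $|\Alt(f,v)|<u/2$.

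Condition on the fine entries outside the $\ell_0$-block of $v$. Suppose that $f\setminus\{v\}$ is monochromatic in at most $\rho B$ fine repetitions. For $\ell_0<\ell\le\ell_1$, choose a sibling $Q_\ell$ of the $\ell$-block containing $v$. These siblings are disjoint, and each has at least $u$ vertices.

For $v'\in Q_\ell$, the levels below $\ell$ do not distinguish $v'$ from $v$. A test of level at least $\ell$ contains $f'$ only if $f\setminus\{v\}$ is monochromatic and $v'$ receives its color. Some such test exists with probability at most $\rho$. By Markov's inequality, this happens for more than half of the $v'\in Q_\ell$ with probability at most $2\rho$. These events depend on disjoint entries for different $\ell$. All of them occur if $(f,v)$ is trapped. So $(f,v)$ is trapped with conditional probability at most $(2\rho)^{\ell_1-\ell_0}=n^{-\omega(1)}$.

In a chain, the events for the earlier members do not involve the fine entries in the $\ell_0$-block of $v_i$. So for a fixed chain of length $a$, the probability that (P2) holds and all members are trapped is $n^{-\omega(1)a}$. The expected number of chains of length $a$ in $H$ is at most $(k\mb)^a$, and $H$ is independent of the tables. Therefore, except with probability $n^{-a}$:
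\begin{enumerate}
\item[(P3)] If (P2) holds, no chain of length $a$ in $H$ has all its members trapped.
\end{enumerate}

\subsection*{Few tests meet a small set of hyperedges}

Fix $a$ spread $k$-sets, and put $J=\lceil a\log n/\sqrt{\log\log n}\rceil$. Suppose that $J$ distinct fine tests each contain one of these sets, and choose one such set for each test. Sets chosen in the same repetition have different colors, so they use disjoint blocks. Each feasible choice of tests and sets therefore has probability $B^{-kJ}$.

Summing over the choices gives at most $(at'\beta)^J/J!\le\rho^J=n^{-\omega(1)a}$. The expected number of sets of $a$ hyperedges is at most $\mb^a$. So except with probability $n^{-a}$:
\begin{enumerate}
\item[(P4)] For any $a$ spread hyperedges, fewer than $J$ fine tests contain at least one of them.
\end{enumerate}

\subsection*{The posterior probability of a chain}

Let $F$ consist of the first $a$ untrapped members of the named chain, if there are that many. It is determined by the tables and the outcomes. Suppose that (P1)--(P4) hold and the chain lies in $H$. Then $F$ exists, because a subsequence of a chain is a chain. Moreover, fewer than $J$ fine tests contain a member of $F$.

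Condition on tables and outcomes for which (P1) and these two statements about $F$ hold. Let $\mathcal N$ be the family of $k$-sets that lie in no negative test. We may assume $F\subseteq\mathcal N$, since otherwise $F\not\subseteq E$. The posterior law of $E$ is the product measure on $\mathcal N$ with parameter $q$, conditioned on the event $\mathcal P$ that every positive test contains a hyperedge.

Let $\mathcal P'$ be the same event for the positive tests that contain no member of $F$. Under the product measure,
\[
\PP(F\subseteq E,\ \mathcal P)=q^a\,\PP(\mathcal P').
\]
The event $\mathcal P$ is implied by $\mathcal P'$ together with the following increasing events.
\begin{itemize}
\item For each member $(f,v)$ of $F$, the set $E$ meets $\Alt(f,v)\subseteq\mathcal N$. This takes care of the tests containing $f$ that are not fine. Since $qn^\alpha\le1$, its probability is $\Omega(qn^\alpha)$.
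\item For each fine test containing a member of $F$, one of its private $k$-sets is a hyperedge. These sets lie in $\mathcal N$. By (P1), the probability is at least a constant $\gamma>0$.
\end{itemize}
Harris's inequality gives $\PP(\mathcal P)\ge\PP(\mathcal P')\,(\Omega(qn^\alpha))^a\,\gamma^J$. The posterior probability that $F\subseteq E$ is therefore at most
\[
\bigl(\bigO(n^{-\alpha})\bigr)^a\,\gamma^{-J}\le n^{-\alpha a/2},
\]
because $J=o(a\log n)$. Adding the failure probabilities of (P1)--(P4) proves the lemma. \qed

\end{document}
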